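# Extremal dependence classes and their transition for generalized Pareto scale models with an arbitrary norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiplying a random point on a unit sphere by an independent generalized Pareto variable with shape $\lambda$ gives a copula that can belong to either extremal dependence class. Existing results on its joint tail hold $\lambda$ fixed, restrict the norm, and are mainly bivariate. Under a doubling condition on the angular distribution, we approximate the joint survivor function for every norm and dimension, with an error bound that is uniform in $\lambda$ and in the direction. For $\lambda\le0$ we give a necessary and sufficient geometric condition for asymptotic dependence. The asymptotically dependent groups are the subsets of the blocks of a partition, and every partition occurs. We also find joint tail exponents and constants, and describe the transition between the classes. When the unit sphere reaches the relevant corner of the unit cube, the dependence at level $1-1/t$ is asymptotic to the limiting dependence of the model with shape $\lambda/(1-t^{-\lambda})$. This holds on both sides of $\lambda=0$, over a range that is sharp in general.

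**Keywords:** asymptotic independence, doubling measure, extreme value theory, penultimate approximation, random scale construction.

## 1 Introduction

A model for multivariate extremes must specify which groups of variables can be large together. Let $A=(A_1,\dots,A_k)$ have continuous margins, let $q_i(t)$ be the $1-1/t$ quantile of $A_i$, and for $I\subset\{1,\dots,k\}$ consider
$$t\,\mathsf P\{A_i>q_i(t),\ i\in I\}. \tag{1.1}$$
We call $I$ *asymptotically independent* if (1.1) tends to zero as $t\to\infty$, and *asymptotically dependent* if it stays bounded away from zero. Finer information is carried by the representation of Wadsworth and Tawn (2013),
$$P_\beta(t):=\mathsf P\{A_i>q_i(t^{\beta_i})\text{ for all } i\text{ with }\beta_i>0\}=t^{-\kappa(\beta)}\theta_\beta(t), \tag{1.2}$$
where $\beta\in\mathbb R_+^k\setminus\{0\}$ and $\theta_\beta$ is slowly varying. For the indicator vector $\beta=1_I$, the value $\eta_I=1/\kappa(1_I)$ is the coefficient of Ledford and Tawn (1997).

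Wadsworth, Tawn, Davison and Elton (2017), henceforth WTDE, studied the copula of
$$A=SV,\qquad \|V\|=1,\qquad \mathsf P(S>s)=\bar K_\lambda(s)=(1+\lambda s)_+^{-1/\lambda}, \tag{1.3}$$
where $V\in\mathbb R^k_+$ is independent of the generalized Pareto, $\mathrm{GP}(1,\lambda)$, variable $S$. For $k=2$ and a restricted family of norms, they found asymptotic dependence exactly when $\lambda>0$, and computed $\kappa$. We write $\chi_I(\lambda,t)$ for (1.1) under this model.

We remove the restrictions on the dimension and the norm, and let $\lambda$ vary with $t$. Letting $\lambda$ vary is needed to understand the passage between the classes, because the limits $t\to\infty$ and $\lambda\to0$ give different rates in different orders. The main results are a uniform approximation (Proposition 1), the classification of all groups $I$ (Proposition 2), and a formula for the transition (Proposition 6).

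Section 2 reviews earlier work, and Section 3 states our assumptions. The results are in Section 4. Section 5 gives examples, which also show that two of the hypotheses cannot be dropped, and Section 6 discusses what remains open. Proofs are in Appendix A.

## 2 Existing results on the joint tail

WTDE take a symmetric norm on $\mathbb R^2$ that dominates the $L_\infty$ norm and agrees with it somewhere off the diagonal. Their Propositions 1, 3 and 4 establish (1.2) for $\lambda>0$, $\lambda=0$ and $\lambda<0$, the last when the norm is $L_\infty$ near $(1,1)$. Their Proposition 2 shows that the limit of (1.1) vanishes as $\lambda\downarrow0$, and gives no rate.

The closest subsequent work is Engelke et al. (2019, Section 2). They allow any radial variable in a domain of attraction, and show that a pointed sphere gives asymptotic dependence even for light radial tails. Their light-tailed results concern the diagonal of a symmetric bivariate model, under smoothness and regular variation conditions. Hashorva (2012) gives exact bivariate asymptotics for radial variables in the Gumbel domain, under conditions on the local behaviour of the angular variables.

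A second line of work starts from the shape of a density. Balkema and Nolde (2010) show that a blunt shape implies asymptotic independence, and Balkema and Nolde (2012) give geometric criteria for asymptotic dependence of light-tailed homothetic densities. Lee and Wadsworth (2025) give sufficient conditions for each class in a bivariate model with a piecewise smooth, possibly non-convex, gauge. Leonelli and Gamerman (2026) find exact tails for a particular family with exponential radial tail. Nolde (2014) and Nolde and Wadsworth (2022) express $\eta$ and $\kappa$ through the limit set, and the value of $\kappa$ in our Proposition 3 is theirs in substance.

These results keep the radial distribution fixed. We know of no earlier approximation that is uniform across $\lambda=0$, nor of a classification covering all norms in all dimensions. The idea of replacing a limiting shape by a level-dependent one is the penultimate approximation of univariate theory, which goes back to Fisher and Tippett (1928).

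## 3 Model

Let $\|\cdot\|$ be any norm on $\mathbb R^k$, $k\ge2$, and put
$$\mathcal B=\{v\in\mathbb R_+^k:\|v\|\le1\},\qquad \mathcal S=\{v\in\mathbb R_+^k:\|v\|=1\}.$$
Rescaling a coordinate leaves the copula unchanged, so we suppose that $\max_{v\in\mathcal B}v_i=1$ for each $i$. Let $W=V/\|V\|_1$, which lies in the unit simplex $\Delta$. The first assumption is in force throughout, and the second only where stated.

**Assumption 1.** The distribution of $W$ has support $\Delta$ and gives no mass to its boundary.

**Assumption 2 (Doubling).** There is $c_0>0$ such that $\mathsf P\{W\in(D+w)/2\}\ge c_0\,\mathsf P(W\in D)$ for every compact convex $D\subset\Delta$ and every $w\in D$.

Conditions of this type are used in the regularity theory of optimal transport (Caffarelli, 1992). A change of variables shows that Assumption 2 holds for any density bounded away from zero and infinity, and for Dirichlet densities with parameters at least one. For $k=2$ it is the usual doubling condition on intervals, so it holds for every beta distribution, including those fitted by WTDE.

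Vector inequalities are componentwise. For $x\in\mathbb R_+^k\setminus\{0\}$ and non-empty $I$, define
$$N(x)=\min\{\|y\|:y\ge x\},\qquad F_I=\{v\in\mathcal B:v_i=1,\ i\in I\}.$$
The function $N$ is non-decreasing and homogeneous. If the face $F_I$ is non-empty, then $N(x)=\max_i x_i$ for all $x$ supported in $I$. For $u>0$ put
$$M_\omega(u)=\mathsf P\{(1+u)V\ge\omega\},$$
and write $M_I$ when $\omega=1_I$. Subscripts $\{i\}$ and $\{i,j\}$ are shortened to $i$ and $ij$.

We fix an arbitrary $\lambda_0>0$. The letters $c,C$ denote positive constants that do not depend on $\lambda$, $t$ or $x$, and $f\asymp g$ means $cg\le f\le Cg$.

## 4 Extremal dependence properties

### 4.1 A uniform approximation

If $1+\lambda N(x)\le0$, then $\mathsf P(A>x)=0$. One formula covers the remaining cases.

**Proposition 1.** *Let Assumption 2 hold and $\lambda\ge-\lambda_0$. For $x\in\mathbb R_+^k\setminus\{0\}$ write $N=N(x)$, $\omega=x/N$ and $\xi=\lambda+1/N$. If $\xi>0$, then*
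$$\mathsf P(A>x)=\bar K_\lambda(N)\;\mathsf E\Big\{\min_{i:\,x_i>0}(V_i/\omega_i)^{1/\xi}\Big\}\;e^{\epsilon},\qquad |\epsilon|\le C\min(1,1/N). \tag{4.1}$$
*The expectation lies between $cM_\omega(\xi)$ and $CM_\omega(\xi)$. The constants depend only on the norm, $c_0$ and $\lambda_0$.*

For fixed $\lambda>0$ the leading term is that of Breiman's (1965) lemma. Thus the same formula applies to light and bounded tails once $\lambda$ is replaced by the positive number $\xi$. For fixed $\lambda<0$, $N$ is bounded, and (4.1) gives the probability up to constant factors.

### 4.2 Dependence classes

Write $i\approx j$ if there is $L<\infty$ such that
$$L^{-1}(1-v_i)\le1-v_j\le L(1-v_i),\qquad v\in\mathcal B. \tag{4.2}$$
This is an equivalence relation that depends only on the norm. We call its classes *blocks*.

**Proposition 2.** *Let Assumption 2 hold.*

*(i) If $I$ lies within one block, then $\chi_I(\lambda,t)\ge c>0$ for all $\lambda\in\mathbb R$ and $t>1$.*

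*(ii) Otherwise $\chi_I(\lambda,t)\to0$ along every sequence with $t\to\infty$, $\lambda\ge-\lambda_0$ and $\limsup\lambda\le0$.*

*Part (i) remains true for any continuously distributed $S>0$. Part (ii) remains true, as $t\to\infty$, if this $S$ is in the domain of attraction of a generalized Pareto distribution with non-positive shape.*

Hence for $\lambda\le0$ every group belongs to one of the two classes, and the class depends neither on $\lambda$ nor on the angular distribution. Asymptotic dependence is transitive, and pairwise asymptotic dependence implies joint asymptotic dependence. Example 1 shows that there is no further constraint.

### 4.3 Rates of decay

Assumption 2 is not needed in this subsection.

**Case 1 ($\lambda>0$).** This case is known. The argument of WTDE (Proposition 1), or of Engelke et al. (2019, Proposition 1), applies in any dimension and shows that $\chi_I(\lambda,t)$ converges to
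$$\chi_I(\lambda,\infty):=\mathsf E\Big\{\min_{i\in I}V_i^{1/\lambda}\big/\mathsf E(V_i^{1/\lambda})\Big\}>0. \tag{4.3}$$

**Case 2 ($\lambda=0$).**

**Proposition 3.** *For every norm, (1.2) holds with $\kappa(\beta)=N(\beta)$.*

**Case 3 ($\lambda<0$).** Let $I=\{i:\beta_i>0\}$ and $\alpha=-1/\lambda$. All the quantiles tend to $\alpha$, so by compactness $P_\beta(t)$ is eventually zero if $F_I$ is empty. For non-empty $F_J$ put $r(J)=k-1-\dim F_J$, and write $r_i=r(\{i\})$. Call $F_J$ *regular* if $\mathcal B$ coincides with a polytope near $F_J$, and $W$ has a continuous positive density near the radial projection of $F_J$ onto $\Delta$.

**Proposition 4.** *Suppose that $F_I$ is non-empty and regular, and that each $F_i$, $i\in I$, is regular or has dimension $k-1$. Put $b_i=\beta_i/(\alpha+r_i)$ and $b^*=\max_i b_i$. Then (1.2) holds with*
$$\kappa(\beta)=\alpha b^*+\int_0^{b^*}r(\{i:b_i>u\})\,\mathrm du, \tag{4.4}$$
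*and $\theta_\beta(t)$ converges to the positive finite constant (A.7).*

**Remark 1.** Proposition 4 covers every polyhedral norm when $W$ has a continuous positive density on $\Delta$. Propositions 3 and 4 contain the propositions of WTDE with the same numbers, without additional hypotheses. In their Case 3, $r_1=r_2=0$ and $r(\{1,2\})=1$, so (4.4) becomes $\max(\beta_1,\beta_2)-\lambda\min(\beta_1,\beta_2)$.

### 4.4 Transition between dependence classes

If $F_I$ is empty, then $\kappa(1_I)$ jumps from $1$ to $N(1_I)>1$ as $\lambda$ decreases to zero, and for $\lambda<0$ the joint tail vanishes. These jumps are resolved on the scale $\lambda\asymp1/\log t$. Let
$$\phi_\zeta(b)=(e^{\zeta b}-1)/\zeta,\qquad \psi_\zeta(y)=\zeta^{-1}\log\{(1+\zeta y)_+\}\in[0,\infty],$$
with both functions equal to the identity when $\zeta=0$.

**Proposition 5.** *If $t\to\infty$ and $\lambda\log t\to\zeta\in\mathbb R$, then for every norm*
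$$-\log P_\beta(t)/\log t\to\psi_\zeta\big[N\{\phi_\zeta(\beta_1),\dots,\phi_\zeta(\beta_k)\}\big].$$

The limit tends to $\max_i\beta_i$ as $\zeta\to\infty$, and equals $N(\beta)$ at $\zeta=0$. For $\beta=1_I$ with $F_I$ empty, it becomes infinite at $\zeta=\log\{1-1/N(1_I)\}$.

If $F_I$ is non-empty, as for the norm recommended by WTDE, the limit at $\beta=1_I$ is always one and a finer result is needed. Put $\lambda_-=\max(-\lambda,0)$ and
$$\lambda_t=\frac{\lambda}{1-t^{-\lambda}}>0,$$
with $\lambda_t=1/\log t$ when $\lambda=0$.

**Proposition 6.** *Let Assumption 2 hold and let $F_I$ be non-empty. Along every sequence with $t\to\infty$, $\lambda$ bounded above and $\lambda_-^2\log t\to0$,*
$$\chi_I(\lambda,t)\sim\chi_I(\lambda_t,\infty). \tag{4.5}$$

So formula (4.3), derived for asymptotic dependence, also governs the other side of the boundary. No smoothness of the norm, symmetry or regular variation is required. At $\lambda=0$, (4.5) identifies the slowly varying function in Proposition 3 for $\beta=1_I$ as $\theta_\beta(t)\sim\chi_I(1/\log t,\infty)$. In particular, $\chi_I(0,t)$ converges if and only if $\chi_I(\lambda,\infty)$ converges as $\lambda\downarrow0$, and the two limits agree.

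## 5 Examples

**Example 1.** Given a partition of $\{1,\dots,k\}$, let $\|v\|=\max|2v_i-v_j|$, the maximum being over $i,j$ in the same part, with $i=j$ allowed. Then $\mathcal B$ is the subset of $[0,1]^k$ on which $1-v_j\le2(1-v_i)$ within each part. It contains the indicator vector of each part, so the blocks are exactly the parts. Moreover, $r(J)+1$ is the total size of the parts that meet $J$.

Take parts $\{1,2\}$ and $\{3\}$, with $W$ uniform and $\lambda<0$. The first pair is asymptotically dependent, and (4.4) gives
$$\eta_{13}=\eta_{23}=(1-\lambda)/(1-3\lambda).$$
This is the pattern of classes that WTDE found for wave height, surge and period, and that they identified as an obstacle to higher dimensions. It is available within (1.3).

Assumption 2 cannot be omitted from Proposition 2. Take $k=2$ with a single part, and let $W$ be symmetric with $\mathsf P(|W_1-1/2|\le u)=e^{2-1/u}$ for $0<u\le1/2$. Near the corner,
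$$1-\min_iV_i=2(1-\max_iV_i)\sim8|W_1-1/2|,$$
so $M_{12}(u)/M_1(u)\to0$ as $u\to0$. For $\lambda<0$ the variable $S$ is bounded, and identity (A.3) below gives $\chi_{12}(\lambda,t)\to0$, although $1\approx2$.

**Example 2.** Take the $L_\infty$ norm and $I=\{1,\dots,k\}$. Let $W$ be exchangeable and satisfy Assumption 2, with a density that is continuous and equal to $f_0>0$ at the centre of $\Delta$. On each of the $k$ facets of $\mathcal S$, the density of $V$ at $(1,\dots,1)$ is $k^{-k}f_0$. Hence $M_I(u)\sim k^{1-k}f_0u^{k-1}$, while $\mathsf P(V_i=1)=1/k$. Evaluating (4.3) by the Abelian theorem for Laplace transforms and applying Proposition 6 gives
$$\chi_I(\lambda,t)\sim k!\,k^{1-k}f_0\Big(\frac{\lambda}{1-t^{-\lambda}}\Big)^{k-1},\qquad t\to\infty,\quad\lambda\to0,\quad\lambda_-^2\log t\to0.$$
For the bivariate model implemented by WTDE, this is $f_0\lambda/(1-t^{-\lambda})$. It supplies the rate $f_0\lambda$ in their Proposition 2, and the rate $f_0/\log t$ at $\lambda=0$.

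**Example 3.** Let $k=2$, $0<\tau<1$, $W$ be uniform, and
$$\mathcal B=\{v\in[0,1]^2:\ 1-v_1\ge\tau(1-v_2)^{1/\tau},\ \ 1-v_2\ge\tau(1-v_1)^{1/\tau}\}.$$
The convex hull of $\mathcal B\cup-\mathcal B$ is the unit ball of a norm whose positive part is $\mathcal B$. The sphere is tangent to the sides of the square at $(1,1)$, so $1\not\approx2$. Here $M_1(u)\sim(u/\tau)^\tau/4$ and $M_{12}(u)\sim u/2$. Thus $\chi_{12}(\xi,\infty)$ is asymptotic to a multiple of $\xi^{1-\tau}$ as $\xi\downarrow0$. Put $\xi=\lambda+1/q_1(t)$.

For fixed $\lambda<0$, (A.3) shows that the marginal and joint probabilities are asymptotic to multiples of $\xi^{\alpha+\tau}$ and $\xi^{\alpha+1}$. Therefore
$$\eta_{12}=(1-\tau\lambda)/(1-\lambda),$$
which fills the interval between $(1-\lambda)^{-1}$ and $1$. The arXiv version of Engelke et al. (2019, Proposition 3) lists $\eta=1$ when $\|(1,1)\|=1$ and $\mathsf P(V_1=1)=0$. That value therefore needs a further condition excluding tangential contact.

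Now let $\lambda=-a/(\log t)^{1/2}$ with $a>0$, and put $T=1/\bar K_\lambda\{q_1(t)\}$, so that $\xi=|\lambda|/(T^{|\lambda|}-1)\ge\lambda_t$. Proposition 1 gives $T\sim ct\xi^\tau$ and $\chi_{12}(\lambda,t)\sim\chi_{12}(\xi,\infty)$. The first relation implies $\log(t/T)=O\{(\log t)^{1/2}\}$, and hence $\log(1/\xi)\sim a(\log t)^{1/2}$. It follows that $\xi/\lambda_t\sim(t/T)^{|\lambda|}\to e^{\tau a^2}$, so
$$\chi_{12}(\lambda,t)/\chi_{12}(\lambda_t,\infty)\to e^{\tau(1-\tau)a^2}\ne1.$$
The condition $\lambda_-^2\log t\to0$ in Proposition 6 is therefore sharp.

## 6 Extensions and discussion

For $\lambda\le0$, a norm and a doubling angular distribution can represent exactly those patterns of asymptotic dependence that form a partition. Overlapping groups, such as dependence of $\{1,2\}$ and $\{2,3\}$ without $\{1,3\}$, require a non-convex sphere or a non-doubling distribution. This partly answers the question of WTDE about the role of convexity.

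Three limitations remain. Propositions 1, 2 and 6 use Assumption 2, which WTDE did not need for their class of norms. For fixed $\lambda<0$ and a general curved sphere, we obtain the order of the joint tail but not its constant. Finally, Proposition 2(i) does not assert that (1.1) converges, although for $\lambda<0$ it does so under the hypotheses of Proposition 4.

## Appendix A Auxiliary results and proofs

### A.1 Consequences of Assumption 2

Assumption 2 holds throughout this subsection. Write $\pi v=v/\|v\|_1$ and $\mu(D)=\mathsf P(W\in\pi D)$. The second bound in the next lemma uses a standard covering argument; compare Hagelstein et al. (2015, Section 7).

**Lemma 1.** *Let $D\subset\mathbb R_+^k$ be compact and convex, with $0<a\le\|v\|_1\le b$ on $D$. For $z\in D$ and $0<s\le1$,*
$$\mu\{z+s(D-z)\}\ge\max\{cs^p,\ 1-C(1-s)^\gamma\}\,\mu(D),$$
*where $c,C,p,\gamma>0$ depend only on $k$, $c_0$ and $b/a$.*

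*Proof.* For $v\in D$ we have $\pi\{z+s(v-z)\}=\pi z+s'(\pi v-\pi z)$, where
$$s'=\frac{s\|v\|_1}{s\|v\|_1+(1-s)\|z\|_1}\ge\max\{sa/b,\ 1-(1-s)b/a\}.$$
Since $\pi$ maps convex sets to convex sets, we may suppose that $D\subset\Delta$. The first bound then follows by iterating Assumption 2.

For the second, let $n=\dim D$; the case $n=0$ is trivial. By John's theorem, choose affine coordinates in which $D$ contains the unit ball of $\mathbb R^n$ and lies in the concentric ball of radius $n$. The distance $d(\cdot)$ to the relative boundary is concave on $D$. Put $m(r)=\mu\{v\in D:d(v)\le r\}$.

Let $r\le1/4$ and take a grid of closed cubes of diameter $r$. In each cube $Q$ that meets $\{v\in D:d(v)\le r\}$, choose a point $v$ of that set, and put $v'=(1-4r)v$. Then $d(v')\ge4r$. The set
$$D_Q=\tfrac12\big[v'+\operatorname{conv}\{(Q\cap D)\cup\{v'\}\}\big]$$
has measure at least $c_0\mu(Q\cap D)$, and lies within $4nr$ of $v$. On it, $2r\le d\le(4n+1)r$. The sets $D_Q$ have overlap bounded in terms of $n$, so
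$$m(r)\le C\,[\,m\{(4n+1)r\}-m(r)\,].$$
Iterating gives $m(r)\le Cr^\gamma\mu(D)$.

For $s\ge1/2$, any $v\in D$ with $d(v)>4n(1-s)$ satisfies $z+(v-z)/s\in D$. So the part of $D$ outside $z+s(D-z)$ has measure at most $m\{4n(1-s)\}$. For $s<1/2$ the bound is trivial once $C$ is enlarged. ∎

In each use of Lemma 1, $b/a$ is bounded in terms of the norm alone. We also use repeatedly that $v/\|v\|\ge v$ for non-zero $v\in\mathcal B$.

**Lemma 2.** *Uniformly over $\omega$ with $N(\omega)=1$, and over $s,u>0$,*
$$M_\omega(su)\le C\{1+\min(s,1/u)^p\}M_\omega(u),\qquad M_\omega(u)\ge c\min(u,1)^p. \tag{A.1}$$

*Proof.* Choose $z\in\mathcal S$ with $z\ge\omega$. For $\delta\le1/2$ put $D(\delta)=\{v\in\mathcal B:v\ge(1-\delta)\omega\}$. On this convex set $\|v\|\ge1/2$, and $\mu\{D(\delta)\}=M_\omega(u)$ when $\delta=u/(1+u)$. Since $z+s\{D(\delta)-z\}\subset D(s\delta)$, Lemma 1 gives
$$M_\omega(u)\ge c(u/u')^pM_\omega(u'),\qquad 0<u\le u'\le1.$$
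Also $(z+\operatorname{conv}\mathcal S)/2\subset D(1/2)$, so $M_\omega(1)\ge c$. These two bounds, with monotonicity and $M_\omega\le1$, imply (A.1). ∎

The next lemma is in the spirit of the cap comparisons of Ewald et al. (1970).

**Lemma 3.** *If no $L$ satisfies $1-v_j\le L(1-v_i)$ on $\mathcal B$, then $M_{ij}(u)/M_i(u)\to0$ as $u\to0$.*

*Proof.* If $F_{ij}$ is empty, then $M_{ij}(u)=0$ for small $u$. Otherwise take $z\in F_{ij}$, fix $n$, and choose $v^*\in\mathcal B$ with $1-v^*_j>8^n(1-v^*_i)$. Let $\delta=u/(1+u)$ be small, and put $D=\{v\in\mathcal B:v_i,v_j\ge1-\delta\}$. The segment from $z$ to $v^*$ contains points $z^1,\dots,z^n$ with
$$1-z^l_j=8^l\delta,\qquad 1-z^l_i\le\delta.$$

Let $D_l=[z^l+\operatorname{conv}(D\cup\{z^l\})]/2$. By Lemma 1, $\mu(D_l)\ge cM_{ij}(u)$. On $D_l$ we have $1-v_i\le\delta$ and $8^l\delta/2\le1-v_j\le8^l\delta$. As $\|v\|\ge1-\delta$, dividing $v$ by $\|v\|$ raises each coordinate by at most $\delta$. Hence $W\in\pi D_l$ implies
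$$1-V_i\le\delta,\qquad (8^l/2-1)\delta\le1-V_j\le8^l\delta.$$
These events are disjoint for different $l$. So $M_i(u)\ge cnM_{ij}(u)$ for all small $u$, and $n$ is arbitrary. ∎

### A.2 Proof of Proposition 1

Let $Z=\max_{i:x_i>0}x_i/V_i$. Since $ZV\ge x$, we have $Z\ge N$, and
$$\mathsf P(A>x)=\mathsf P(S>Z),\qquad \mathsf P\{Z\le(1+u)N\}=M_\omega(u). \tag{A.2}$$
Let $\mathsf E_a$ denote expectation when $S\sim\mathrm{GP}(1,a)$, and put $g(a)=\mathsf E_aM_\omega(\xi S)$. Given $S>N$, the variable $S/N-1$ is distributed as $\xi S$. Thus, without using Assumption 2,
$$\mathsf P(A>x)=\bar K_\lambda(N)\,\mathsf E_\lambda M_\omega(\xi S)=\bar K_\lambda(N)g(\lambda). \tag{A.3}$$
If $S\sim\mathrm{GP}(1,\xi)$, then $1+\xi S$ is Pareto with index $1/\xi$. Hence $g(\xi)=\mathsf E(N/Z)^{1/\xi}$, which is the expectation in (4.1).

The family $\mathrm{GP}(1,a)$ is stochastically increasing in $a$, and $(1+\xi s)^{-1/\xi}\le2^{-s}$ for $s\le1/\xi$. Therefore
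$$\mathsf P_a\{\min(S,1/\xi)>s\}\le2^{-s},\qquad a\le\xi. \tag{A.4}$$
For $a\ge-\lambda_0$, the median of $S$ is bounded away from zero. Lemma 2 now gives, uniformly over $a\in[\lambda,\xi]$,
$$g(a)\asymp M_\omega(\xi),\qquad \mathsf E_a\{M_\omega(\xi S)^2\}\le CM_\omega(\xi)^2.$$
This proves that $|\epsilon|\le C$, and also the bounds on the expectation.

If $N\ge4$, then $\xi>0$ forces $\lambda>-1/4$. For $a\ge-1/4$, the $\mathrm{GP}(1,a)$ density at each point is continuously differentiable in $a$, and its Fisher information is $2/\{(1+a)(1+2a)\}\le16/3$. Fubini's theorem and the Cauchy–Schwarz inequality give
$$|g(\xi)-g(\lambda)|\le C\int_\lambda^\xi\big[\mathsf E_a\{M_\omega(\xi S)^2\}\big]^{1/2}\mathrm da\le CM_\omega(\xi)/N.$$
Hence $|\epsilon|\le C/N$. ∎

### A.3 Proof of Proposition 2

(i) Let $L\ge1$ satisfy (4.2) for all pairs in $I$, and let $x=q_j(t)$ be the largest of the quantiles indexed by $I$. If $(1+u')V_j\ge1$ with $u'=\min(u,1)/(2L)$, then $1-V_i\le u/(1+u)$ for all $i\in I$. By Lemma 2, $M_I(u)\ge M_j(u')\ge cM_j(u)$ for every $u>0$. Conditioning on $S$ gives
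$$\mathsf P\{A_i>q_i(t),\ i\in I\}\ge\mathsf E\{M_I(S/x-1);S>x\}\ge c\,\mathsf E\{M_j(S/x-1);S>x\}=c/t.$$

(ii) It suffices to take $I=\{i,j\}$ with $i\not\approx j$. Suppose that (1.1) stays above a positive constant along a sequence. Passing to a subsequence, we may assume that $x=q_j(t)\ge x_i=q_i(t)$ and that $\lambda\to\lambda^*\le0$.

Let $\bar G$ be the survivor function of $S$, put $\xi=\lambda+1/x$, and let $S_x$ have the distribution of $(S-x)/(\xi x)$ given $S>x$. We use only three facts:

(a) $\xi\to0$;

(b) $S_x$ has a generalized Pareto limit, and each moment of $\min(S_x,1/\xi)$ is bounded;

(c) $\bar G\{x(1-z\xi)\}/\bar G(x)\to\infty$ whenever $z\to\infty$.

For any $y$ below the upper endpoint of $\mathrm{GP}(1,\lambda^*)$, the probability $\mathsf P(A_j>y)$ has a positive limit. So $x$ eventually exceeds $y$, which gives (a). Fact (b) follows from threshold stability and (A.4). For fixed $z$ the ratio in (c) tends to $(1-\lambda^*z)^{-1/\lambda^*}$, and monotonicity in $z$ gives (c).

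For a general $S$ in a domain of attraction with shape $\lambda^*\le0$, take instead $\xi=a(x)/x$, where $a$ is the auxiliary function. Then (a), the convergence in (b), and the limit used for (c) are standard (Resnick, 1987, Chapter 1). If $\lambda^*<0$, we may take $a(x)$ to be $|\lambda^*|$ times the distance to the endpoint, so $S_x$ is bounded. If $\lambda^*=0$, the von Mises representation
$$\bar G(x)=c(x)\exp\Big\{-\int^x\mathrm du/a(u)\Big\},\qquad c(x)\to c>0,\quad a'(x)\to0,$$
gives $\mathsf P(S_x>s)\le2(1+\delta s)^{-1/\delta}$ eventually, for every $\delta>0$. So the moments are bounded in both cases.

By (b) and Lemma 2, $\mathsf P(A_l>x)=\bar G(x)\mathsf EM_l(\xi S_x)\asymp\bar G(x)M_l(\xi)$ for $l=i,j$. Since $x\ge x_i$,
$$1/t\asymp\bar G(x)M_j(\xi),\qquad M_i(\xi)\le CM_j(\xi). \tag{A.5}$$
For $1\le s<1/\xi$, the same two ingredients give
$$\mathsf P\{A_j>x,\ S>x(1+s\xi)\}\le C\bar G(x)M_j(\xi)/s.$$
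Fix $s$ so large that this is less than half the joint exceedance probability. Put $d=x/x_i-1$ and $1+u=(1+d)(1+s\xi)$. On the remaining part of the joint event, $S>x$ and $(1+u)\min(V_i,V_j)\ge1$. Therefore
$$M_{ij}(u)\ge cM_j(\xi). \tag{A.6}$$

Suppose that $d/\xi\to\infty$ along a subsequence. Then $u\le3d$ eventually, and Lemma 2 with (A.6) gives $M_i(d/2)\ge cM_j(\xi)$. Put $x'=x_i(1+d/2)$. Then
$$1/t=\mathsf P(A_i>x_i)\ge\bar G(x')M_i(d/2)\ge c\,\bar G(x')M_j(\xi).$$
But $x'=x(1-z\xi)$ with $z=d/\{2(1+d)\xi\}\to\infty$. By (c), this contradicts (A.5).

Thus $d=O(\xi)$, and $u\asymp\xi\to0$. By (A.5), (A.6) and Lemma 2,
$$M_{ij}(u)\ge c\max\{M_i(u),M_j(u)\}.$$
This contradicts Lemma 3, applied to $(i,j)$ or to $(j,i)$. ∎

### A.4 Proofs of Propositions 5 and 3

*Proof of Proposition 5.* Put $h=\log t$. Then $\bar K_\lambda(hy)=t^{-\psi_{\lambda h}(y)}$ for $y\geq0$, and $\psi_\zeta(y)$ is jointly continuous as a map into $[0,\infty]$. For fixed $y\in\mathbb R_+^k\setminus\{0\}$, $\omega=y/N(y)$ and $u>0$, (A.2) gives
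$$\bar K_\lambda\{(1+u)hN(y)\}M_\omega(u)\le\mathsf P(A>hy)\le\bar K_\lambda\{hN(y)\}.$$
Assumption 1 ensures that $M_\omega(u)>0$. Letting $t\to\infty$ and then $u\to0$ yields
$$-h^{-1}\log\mathsf P(A>hy)\to\psi_\zeta\{N(y)\}.$$
Applied to a single coordinate, this shows that $q_i(t^{\beta_i})/h\to\phi_\zeta(\beta_i)$. The result follows by monotonicity. ∎

*Proof of Proposition 3.* Let $x_i=q_i(t^{\beta_i})$, with $x_i=0$ when $\beta_i=0$, and define $Z$ as in Section A.2. By Proposition 5 and its proof, $x/h\to\beta$ and
$$P_\beta(t)=\mathsf Ee^{-Z}=t^{-N(\beta)+o(1)}.$$
Tilt the distribution of $V$ by $e^{-Z}/\mathsf Ee^{-Z}$. We have $Z\ge N(x)$, and the event $Z>\{N(\beta)+u\}h$ has tilted probability at most $t^{-u+o(1)}$. So $Z/h\to N(\beta)$ in tilted probability. By bounded convergence,
$$\mathsf P\{A>(1+a/h)x\}/\mathsf P(A>x)\to e^{-aN(\beta)},\qquad a\ge0.$$
For the single coordinate $i$ the corresponding limit is $e^{-a\beta_i}$. Hence, for $0<u<a$, the quantile $q_i\{(e^at)^{\beta_i}\}$ eventually lies between $\{1+(a-u)/h\}x_i$ and $\{1+(a+u)/h\}x_i$. Using the display again and letting $u\to0$ gives $P_\beta(e^at)/P_\beta(t)\to e^{-aN(\beta)}$ for all $a>0$, as required. ∎

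### A.5 Proof of Proposition 4

**Lemma 4.** *Let $F_I$ be non-empty and regular, and let $a,b\in(0,\infty)^I$. There is $H_b(a)\in(0,\infty)$ such that, as $s\downarrow0$,*
$$\mathsf P(1-V_i\le a_is^{b_i},\ i\in I)\sim H_b(a)s^{\rho(b)},\qquad \rho(b)=\int_0^{\max_i b_i}r(\{i:b_i>u\})\,\mathrm du.$$
*The same holds with $a_i+o(1)$ in place of $a_i$ on the left.*

*Proof.* We first treat one polytope $G\subset\mathbb R^n$ with non-empty interior. Let $y_i$, $i\in I$, be affine functions that are non-negative on $G$. Write $G_J=\{v\in G:y_i(v)=0,\ i\in J\}$. Suppose that $G_I$ is non-empty, and that $f$ is continuous and positive near $G_I$. We claim that the integral of $f$ over $\{v\in G:y_i\le a_is^{b_i},\ i\in I\}$ is asymptotic to a positive multiple of $s^{\rho_G}$, where
$$\rho_G=\int_0^\infty\operatorname{codim}G_{\{i:b_i>u\}}\,\mathrm du.$$

We use induction on $|I|$; the empty case is trivial. Let $r=\operatorname{codim}G_I$. Choose coordinates $(w,z)\in\mathbb R^{n-r}\times\mathbb R^r$ in which the affine hull of $G_I$ is $\{z=0\}$. The $y_i$ are then linear in $z$ alone. So are the constraints of $G$ that vanish identically on $G_I$, and these define a cone $\Gamma\subset\mathbb R^r$.

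The other constraints are strict on the relative interior of $G_I$. Near such a point, therefore, $G$ coincides with $\mathbb R^{n-r}\times\Gamma$. It follows that the $y_i$ are non-negative on $\Gamma$ and vanish together only at the origin. So
$$\Gamma_s=\{z\in\Gamma:y_i(z)\le a_is^{b_i},\ i\in I\}$$
is a polytope with non-empty interior that shrinks to the origin.

As $z\to0$ in $\Gamma$, the integral of $f$ over $\{w:(w,z)\in G\}$ tends to $\int_{G_I}f>0$, by dominated convergence. Our integral is thus asymptotic to $\operatorname{vol}(\Gamma_s)\int_{G_I}f$. With $b_0=\min_i b_i$ and $s\le1$,
$$\operatorname{vol}(\Gamma_s)=s^{rb_0}\operatorname{vol}\{z\in\Gamma_1:y_i(z)\le a_is^{b_i-b_0}\text{ whenever }b_i>b_0\}.$$
By the local product structure, the faces of $\Gamma_1$ and of $G$ defined by a set $J$ have the same codimension. The induction hypothesis applied to $\Gamma_1$ proves the claim.

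Now let $\mathcal B'$ be a polytope that coincides with $\mathcal B$ near $F_I$. By convexity, $y_i=1-v_i$ is non-negative on $\mathcal B'$ for $i\in I$. The face $F_J'$ of $\mathcal B'$ defined by $J\subset I$ has the same dimension as $F_J$, and $F'_I=F_I$.

Near $F_I$, the sphere $\mathcal S$ is a finite union of facets $G$ of $\mathcal B'$. Their hyperplanes miss the origin, because $\pi$ is injective on $\mathcal S$. So $V$ has a continuous positive density on each of them near $F_I$, and the claim applies to each facet that meets $F_I$.

Every such facet has $\rho_G\ge\rho(b)$. Equality holds if $G$ contains $F'_{J^*}$, where $J^*$ indexes the largest $b_i$, since $G$ then contains every face appearing in $\rho(b)$. Such a facet exists: take one containing a relative interior point of $F'_{J^*}$ close to $F_I$. Summing over facets proves the first assertion. The second follows by monotonicity, after replacing $s$ by $(1\pm u)s$. ∎

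*Proof of Proposition 4.* For $i\in I$ we have $\mathsf P(1-V_i\le y)\sim h_iy^{r_i}$ as $y\downarrow0$, with $h_i>0$. This follows from Lemma 4 if $F_i$ is regular. If $\dim F_i=k-1$, it holds with $h_i=\mathsf P(V_i=1)$, which is positive by Assumption 1.

Write $S=\alpha(1-U)$, where $\mathsf P(U\le u)=u^\alpha$ on $[0,1]$. Then
$$A_i>\alpha(1-\delta)\iff1-V_i<(\delta-U)/(1-U).$$
The right-hand bound is at most $\delta$. Substituting $U=\delta u$ and using dominated convergence,
$$\mathsf P\{A_i>\alpha(1-\delta)\}\sim g_i\delta^{\alpha+r_i},\qquad g_i=h_i\int_0^1\alpha u^{\alpha-1}(1-u)^{r_i}\,\mathrm du.$$
Hence $q_i(t^{\beta_i})=\alpha(1-\delta_i)$, where $\delta_i\sim a_it^{-b_i}$ and $a_i=g_i^{-1/(\alpha+r_i)}$.

Let $J^*=\{i:b_i=b^*\}$ and $a^*=\min_{i\in J^*}a_i$. In the joint probability substitute $U=ut^{-b^*}$; only $u\le a^*+o(1)$ contributes. For $u<a^*$, the bound on $1-V_i$ is asymptotic to $(a_i-u)t^{-b_i}$ if $i\in J^*$, and to $a_it^{-b_i}$ otherwise. It never exceeds $\delta_i$. Lemma 4 with $s=1/t$ and dominated convergence give
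$$t^{\alpha b^*+\rho(b)}P_\beta(t)\to\int_0^{a^*}\alpha u^{\alpha-1}H_b(a-u1_{J^*})\,\mathrm du\in(0,\infty). \tag{A.7}$$
∎

### A.6 Proof of Proposition 6

For non-empty $J\subset I$ and $z\in\mathbb R^J$, put
$$R_J(\xi,z)=\mathsf E\min_{i\in J}e^{z_i}V_i^{1/\xi}.$$

**Lemma 5.** *Let Assumption 2 hold and let $F_J$ be non-empty. Suppose that $\xi'\sim\xi\to0$, $\min_iz_i=0$, $\xi z\to0$, and $z_i'=\{1+o(1)\}z_i+o(1)$. Then $R_J(\xi',z')\sim R_J(\xi,z)$.*

*Proof.* The additive error changes $R_J$ by a factor $e^{o(1)}$, so we may omit it. Let $Q(y)=\mathsf P(-\log V_i\le y_i,\ i\in J)$. Since $\min_iz_i=0$,
$$R_J(\xi,z)=\int_0^\infty e^{-u}Q\{\xi(u1_J+z)\}\,\mathrm du,$$
and likewise for $(\xi',z')$.

For $y\in[0,1]^J$ we have $Q(y)=\mu\{D(y)\}$, where $D(y)=\{v\in\mathcal B:v_i\ge e^{-y_i},\ i\in J\}$. If $v^0\in F_J$ and $0<s\le1$, convexity of the exponential gives $v^0+s\{D(y)-v^0\}\subset D(sy)$. By Lemma 1,
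$$Q(sy)\ge\{1-C(1-s)^\gamma\}Q(y).$$
Hence the two integrands are asymptotically equal, uniformly over $0<u\le1/(2\xi)$. The remaining range contributes at most $e^{-1/(2\xi)}$. This is negligible, because $R_J(\xi,z)\ge R_J(\xi,0)\ge c\xi^p$ by Proposition 1 and Lemma 2. ∎

*Proof of Proposition 6.* Passing to subsequences, we may assume that $\lambda\to\lambda^*\in[0,\infty)$. For $i\in I$ put
$$x_i=q_i(t),\qquad \xi_i=\lambda+1/x_i,\qquad T_i=1/\bar K_\lambda(x_i),\qquad L_i(\xi)=\mathsf EV_i^{1/\xi}.$$
Let $x^*$ be the largest $x_i$, with corresponding values $\xi^*$ and $T^*$. For each fixed $y$, $\mathsf P(A_i>y)$ has a positive limit, so $x_i\to\infty$. As $F_I$ is non-empty, $N(x)=x^*$, and Proposition 1 gives
$$T_i\sim tL_i(\xi_i),\qquad \chi_I(\lambda,t)\sim\frac t{T^*}R_I(\xi^*,z'),\qquad z_i'=\frac{\log(x^*/x_i)}{\xi^*}. \tag{A.8}$$
With $L_i=L_i(\lambda_t)$ and $L^*=\max_iL_i$, definition (4.3) reads
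$$\chi_I(\lambda_t,\infty)=R_I(\lambda_t,z)/L^*,\qquad z_i=\log(L^*/L_i). \tag{A.9}$$

If $\lambda^*>0$, then $\lambda_t$ and all the $\xi_i$ tend to $\lambda^*$, and $x_i\sim T_i^\lambda/\lambda$. So $z'-z\to0$, and both (A.8) and (A.9) tend to $\chi_I(\lambda^*,\infty)>0$.

Now let $\lambda^*=0$, so that $\xi_i\to0$. For scalar $y>0$, regard $y$ and $\xi=\lambda+1/y$ as functions of $h=-\log\bar K_\lambda(y)$. Then
$$\mathrm d\log y/\mathrm dh=\xi,\qquad \mathrm d\log\xi/\mathrm dh=-1/y, \tag{A.10}$$
and $\xi=\lambda_t$ at $h=\log t$. We have $T_i\le t$ because $A_i\le S$, and $L_i(\xi_i)\ge c\xi_i^p$ by Proposition 1 and Lemma 2. So (A.8) gives $0\le\log(t/T_i)\le C\log(1/\xi_i)$. By (A.10),
$$0\le\log(\xi_i/\lambda_t)\le\log(t/T_i)/x_i\le C(\xi_i+\lambda_-)\log(1/\xi_i).$$
Here $\xi_i\log(1/\xi_i)\to0$. When $\lambda<0$ we have $\xi_i\ge\lambda_t\ge\lambda_-t^{-\lambda_-}$, so
$$\lambda_-\log(1/\xi_i)\le\lambda_-\log(1/\lambda_-)+\lambda_-^2\log t\to0.$$
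Thus $\xi\sim\lambda_t$ uniformly over $\log T_i\le h\le\log t$.

Lemma 5 with $J=\{i\}$ now gives $T_i\sim tL_i$, and hence $T^*\sim tL^*$. The first equation of (A.10) gives
$$z_i'=\{1+o(1)\}\log(T^*/T_i)=\{1+o(1)\}z_i+o(1).$$
Finally, $\lambda_tz_i\le C\lambda_t\log(1/\lambda_t)\to0$. Lemma 5 with $J=I$ shows that (A.8) and (A.9) are asymptotically equal. ∎
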